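\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}
\title{\bf Directional $F$-tests from a Ratio of Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The saddlepoint directional $p$-value is known to equal an $F$ tail probability for linear hypotheses in normal regression and for a specified multivariate normal mean. For the ratio of two exponential rates or two normal variances, it equals an $F$ tail probability conditional on the side of the departure. We give a short common proof of these four results, valid whenever the maximum likelihood estimate exists and does not satisfy the hypothesis exactly. The proof expresses the saddlepoint density as a ratio of two Jacobians, so no information matrix has to be calculated.
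\end{abstract}

\noindent\textbf{Keywords}: directional tests; Hotelling's $T^2$; linear regression; transformation model

\section{Introduction}

\subsection{Models and notation}

A hypothesis that fixes several parameters is usually assessed with a statistic that pools departures in all directions. The regression $F$ statistic and Hotelling's $T^2$ are familiar examples. A directional test looks only along the direction in which the data actually depart from the hypothesis. This note concerns problems in which the two approaches agree.

The models are minimal exponential families with Lebesgue density
\[
f(y;\varphi)=\exp\{\varphi^\T u(y)-\kappa(\varphi)\}
\]
on a fixed support, where $\varphi$ ranges over an open convex set. The log-likelihood $\ell(\varphi;u)=\varphi^\T u-\kappa(\varphi)$ is strictly concave, with gradient $u-\E_\varphi\{u(y)\}$ and negative Hessian $J(\varphi)=\mathrm{cov}_\varphi\{u(y)\}$. Thus the maximum likelihood estimate is the parameter value, if there is one, under which $u(y)$ has mean $u$.

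Let $u^0$ be the observed value of $u$, and let $H_\psi$ fix a $d$-dimensional parameter $\psi$, leaving a nuisance parameter $\lambda$. The estimates with and without this constraint are $\hat\varphi_\psi$ and $\hat\varphi$. We write $|\cdot|$ for the absolute value of a determinant and $G_{\nu_1,\nu_2}$ for the $F(\nu_1,\nu_2)$ distribution function.

\subsection{Directional tests}

Directional tests were introduced by \citet{FM}, and \citet{Sk} developed saddlepoint expansions for them. We use the form given by \citet{DFRS} and \citet{FRS}. Let $u_\psi$ be the mean of $u$ under $\hat\varphi_\psi$, and consider the ray
\[
u(t)=u_\psi+t(u^0-u_\psi),\qquad t\ge0.
\]
Let $\hat\varphi(t)$ be the estimate computed from $u(t)$, so that $\hat\varphi(0)=\hat\varphi_\psi$ and $\hat\varphi(1)=\hat\varphi$. Let $t_{\max}$ be the supremum of the $t$ for which it exists. The directional $p$-value is
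\begin{equation}\label{pval}
p(\psi)=\frac{\int_1^{t_{\max}}t^{d-1}h(t;\psi)\,dt}{\int_0^{t_{\max}}t^{d-1}h(t;\psi)\,dt},
\end{equation}
where
\begin{equation}\label{h}
h(t;\psi)\propto\exp\big[\ell\{\hat\varphi_\psi;u(t)\}-\ell\{\hat\varphi(t);u(t)\}\big]\,
|J\{\hat\varphi(t)\}|^{-1/2}\,|\tilde J_{(\lambda\lambda)}|^{1/2}.
\end{equation}
Up to a factor free of $t$, $|\tilde J_{(\lambda\lambda)}|$ is the determinant of the negative Hessian in $\lambda$ of $\ell\{\varphi(\psi,\lambda);u(t)\}$, evaluated at the constrained estimate. Throughout, $\propto$ omits positive factors that do not depend on $t$.

\citet{MRST} evaluated \eqref{pval} in four problems, with the following result.

\begin{theorem}
Suppose that $\hat\varphi$ exists and $u^0\ne u_\psi$, as happens with probability one in each case below.
\begin{enumerate}
\item[(a)] For independent exponential samples with sizes $n_1,n_2\ge1$ and rates $\theta_1,\theta_2$, the hypothesis $\theta_1/\theta_2=\psi$ has
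\begin{equation}\label{two}
p(\psi)=\begin{cases}\{1-G(W)\}/\{1-G(w_0)\},& W>w_0,\\ G(W)/G(w_0),& W<w_0,\end{cases}
\end{equation}
where $W=\psi\bar y_1/\bar y_2$, $w_0=1$ and $G=G_{2n_1,2n_2}$.

\item[(b)] For independent normal samples with sizes $n_1,n_2\ge2$, unknown means and unbiased variance estimates $s_1^2,s_2^2$, the hypothesis $\sigma_1^2/\sigma_2^2=\psi$ has $p$-value \eqref{two}, where
\[
W=\frac{\psi s_2^2}{s_1^2},\qquad w_0=\frac{n_2(n_1-1)}{n_1(n_2-1)},\qquad G=G_{n_2-1,n_1-1}.
\]

\item[(c)] Let $y\sim N_n(X\beta,\sigma^2I)$, with $\sigma^2$ unknown and $X$ an $n\times p$ matrix of rank $p<n$. If $A$ is $d\times p$ of rank $d$, the hypothesis $A\beta=\psi$ has
\[
p(\psi)=1-G_{d,n-p}\left[\frac{(A\hat\beta-\psi)^\T\{A(X^\T X)^{-1}A^\T\}^{-1}(A\hat\beta-\psi)/d}{\|y-X\hat\beta\|^2/(n-p)}\right].
\]

\item[(d)] For a sample of size $n>d$ from $N_d(\mu,\Sigma)$, with $\Sigma$ unknown and unbiased estimate $S$, the hypothesis $\mu=\psi$ has
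\[
p(\psi)=1-G_{d,n-d}\left\{\frac{n-d}{d(n-1)}\,T^2\right\},\qquad T^2=n(\bar y-\psi)^\T S^{-1}(\bar y-\psi).
\]
\end{enumerate}
\end{theorem}

Their proof works out the factors of \eqref{h} model by model. It evaluates two log-likelihoods along the ray, examines the nuisance adjustment, and finds the information determinant, by cofactor expansion in (c) and from earlier work in (d). Substitutions then lead to an $F$ density. Later treatments of multivariate normal models also calculate the information matrix explicitly \citep{HDS22,HDS24}.

Here the lemma below replaces those likelihood calculations. We apply it first to (a) and (b), and then to (c) and (d) together. The only distributional fact needed to identify the answers is the standard relation
\begin{equation}\label{betaF}
x\sim\mathrm{Beta}(\alpha_1,\alpha_2)\quad\Longrightarrow\quad
\frac{\alpha_2}{\alpha_1}\,\frac{x}{1-x}\sim F(2\alpha_1,2\alpha_2).
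\end{equation}

\subsection{A ratio of Jacobians}

In all four models the data are an affine function of standardized errors, and this function also acts affinely on the sufficient statistic.

\begin{lemma}
Let $z$ have density $f(\cdot\,;\varphi_*)$ for some fixed $\varphi_*$. Suppose that
\begin{enumerate}
\item[(i)] $H_\psi$ is the restriction of $\varphi$ to a linear subspace $V$;
\item[(ii)] for each $\varphi$ there are vectors $a,b$ and invertible matrices $M,L$, all depending on $\varphi$, such that $y=a+Mz$ has density $f(\cdot\,;\varphi)$ and $u(y)=b+Lu(z)$.
\end{enumerate}
Then $h(t;\psi)\propto|M|/|L|$, with $M$ and $L$ evaluated at $\hat\varphi(t)$.
\end{lemma}

\begin{proof}
The gradient of $\ell(\cdot\,;u^0)$ at $\hat\varphi_\psi$ is $u^0-u_\psi$, and it is orthogonal to $V$ because $\hat\varphi_\psi$ is the maximizer on $V$. So $\ell\{\varphi;u(t)\}$ is free of $t$ for every $\varphi$ satisfying $H_\psi$. In particular, $\ell\{\hat\varphi_\psi;u(t)\}$ and $|\tilde J_{(\lambda\lambda)}|$ are free of $t$.

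Now put $\varphi=\hat\varphi(t)$, so that $u(t)=\E_\varphi\{u(y)\}$. Since $\ell$ is affine in $u$ and $f(y;\varphi)=f(z;\varphi_*)/|M|$,
\[
\ell\{\varphi;u(t)\}=\E_\varphi\{\log f(y;\varphi)\}=\E\{\log f(z;\varphi_*)\}-\log|M|.
\]
Also $J(\varphi)=\mathrm{cov}\{b+Lu(z)\}=LJ(\varphi_*)L^\T$. The two remaining factors of \eqref{h} are therefore proportional to $|M|$ and $1/|L|$.
\end{proof}

Both halves of this argument have precedents. That a linear hypothesis needs no nuisance adjustment is part of the construction of \citet{DFRS}. Standardizing by a group of transformations is the idea behind the exactness of the $p^*$ formula in transformation models \citep{BBJJ,BN}. Neither result is assumed here.

\section{Scale parameters}

\subsection{A common reduction}\label{scale}

In (a) and (b) we have $d=1$, and we shall choose positive parameters $\tau_1,\tau_2$ with three properties. Write $n=n_1+n_2$.
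\begin{enumerate}
\item The hypothesis is $\tau_1=\tau_2$, and the constrained estimate of the common value is $(n_1\hat\tau_1+n_2\hat\tau_2)/n$.
\item Each $\hat\tau_i(t)$ is affine in $t$, and $\hat\varphi(t)$ exists exactly when both are positive.
\item $h(t;\psi)\propto\hat\tau_1(t)^{\alpha_1-1}\hat\tau_2(t)^{\alpha_2-1}$ for some $\alpha_1,\alpha_2>0$.
\end{enumerate}
The affine function $n_1\hat\tau_1(t)+n_2\hat\tau_2(t)$ then takes the same value at $0$ and $1$, so it is constant. Hence
\[
x(t)=\frac{n_1\hat\tau_1(t)}{n_1\hat\tau_1(t)+n_2\hat\tau_2(t)}
\]
is affine, and $h(t;\psi)\propto x^{\alpha_1-1}(1-x)^{\alpha_2-1}$. As $t$ increases, $x$ starts at $n_1/n$, passes through its observed value $x(1)\ne n_1/n$, and ends at $0$ or $1$. Thus \eqref{pval} is the $\mathrm{Beta}(\alpha_1,\alpha_2)$ probability beyond $x(1)$ divided by that beyond $n_1/n$, both taken in the direction of travel.

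This description is preserved by any continuous strictly monotone map $w$. So \eqref{two} holds with $W=w\{x(1)\}$, $w_0=w(n_1/n)$, and $G$ the distribution function of $w(x)$ under the beta law.

\subsection{Two exponential rates}

Here $u_i=\sum_jy_{ij}$ and $\varphi_i=-\theta_i$, so the hypothesis $\varphi_1=\psi\varphi_2$ is linear. Writing $y_{ij}=z_{ij}/\theta_i$ with standard exponential $z_{ij}$, we see that sample $i$ contributes $\theta_i^{-n_i}$ to $|M|$ and $\theta_i^{-1}$ to $|L|$.

Take $\tau_1=\psi/\theta_1$ and $\tau_2=1/\theta_2$. The lemma gives property 3 with $\alpha_i=n_i$. Property 2 holds because $\E(u_i)$ is proportional to $\tau_i$. Property 1 holds because, under $H_\psi$, the $\psi y_{1j}$ and $y_{2j}$ form a single exponential sample.

The map $w(x)=n_2x/\{n_1(1-x)\}$ gives $W=\psi\bar y_1/\bar y_2$ and $w_0=1$, and $G=G_{2n_1,2n_2}$ by \eqref{betaF}. This proves (a).

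\subsection{Two normal variances}

Sample $i$ has sufficient statistic $u_i=(\sum_jy_{ij},\sum_jy_{ij}^2)$ and canonical parameter $\sigma_i^{-2}(\mu_i,-1/2)$, so the hypothesis $\sigma_2^{-2}=\psi\sigma_1^{-2}$ is linear. Write $y_{ij}=\mu_i+\sigma_iz_{ij}$ with standard normal $z_{ij}$. The sample contributes $\sigma_i^{n_i}$ to $|M|$. Its block of $L$ is triangular with diagonal $(\sigma_i,\sigma_i^2)$, and contributes $\sigma_i^3$.

Take $\tau_1=\sigma_1^2$ and $\tau_2=\psi\sigma_2^2$. The lemma gives property 3 with $\alpha_i=(n_i-1)/2$. The estimate of $\mu_i$ is $\bar y_i$ with or without the constraint, and $\E(u_i)=n_i(\mu_i,\mu_i^2+\sigma_i^2)$. So $\hat\mu_i(t)$ is constant and property 2 follows. Property 1 is the pooled variance estimate for the $y_{1j}$ and $\psi^{1/2}y_{2j}$.

The map $w(x)=(n_1-1)(1-x)/\{(n_2-1)x\}$ gives $W=\psi s_2^2/s_1^2$ and the stated $w_0$. Applying \eqref{betaF} to $1-x$ gives $G=G_{n_2-1,n_1-1}$. This proves (b).

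\section{Location parameters}

\subsection{The normal linear model}

Parts (c) and (d) are instances of one model. Let $Y$ be an $n\times q$ matrix with mean $XB$ and independent normal rows of covariance $\Sigma$, where $X$ is $n\times p$ of rank $p$ and $n\ge p+q$. Consider $H_\psi:AB=\psi$, where $A$ is $k\times p$ of rank $k$, so that $d=kq$.

The sufficient statistic is $u=(X^\T Y,Y^\T Y)$, with its second component in the space of symmetric matrices. Under the trace inner product the canonical parameter is $(B\Sigma^{-1},-\Sigma^{-1}/2)$. The hypothesis reads $A(B\Sigma^{-1})=\psi\Sigma^{-1}$, which is linear.

Write $Y=XB+ZC$, where $C=\Sigma^{1/2}$ is symmetric and $Z$ has independent standard normal entries. Then $|M|=|C|^n$, and
\[
X^\T Y=X^\T XB+(X^\T Z)C,\qquad
Y^\T Y=C(Z^\T Z)C+\text{an affine function of }X^\T Z.
\]
So $L$ is block triangular. Its first diagonal block multiplies each of $p$ rows by $C$ and has determinant $|C|^p$. Its second is the map $U\mapsto CUC$ on symmetric matrices. If $C$ has eigenvalues $c_1,\dots,c_q$, this map has eigenvalues $c_ic_j$ for $i\le j$, with product $|C|^{q+1}$. The lemma gives
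\begin{equation}\label{hloc}
h(t;\psi)\propto|\hat\Sigma(t)|^{(n-p-q-1)/2}.
\end{equation}

The estimates at $t=1$ and $t=0$ are the textbook least squares ones \citep[Ch.~6]{MKB}. They satisfy $n\hat\Sigma=S_e$ and $n\hat\Sigma_\psi=S_e+S_h$, where $S_e=(Y-X\hat B)^\T(Y-X\hat B)$ and
\[
S_h=(\hat B-\hat B_\psi)^\T X^\T X(\hat B-\hat B_\psi)
=(A\hat B-\psi)^\T\{A(X^\T X)^{-1}A^\T\}^{-1}(A\hat B-\psi).
\]
To find the estimates at other $t$, equate $u(t)$ to $\E(u)=(X^\T XB,\;B^\T X^\T XB+n\Sigma)$. The first component shows that $\hat B(t)=\hat B_\psi+t(\hat B-\hat B_\psi)$. The second then shows that $n\hat\Sigma(t)+t^2S_h$ is affine in $t$. It equals $S_e+S_h$ at both $0$ and $1$, so
\begin{equation}\label{ray}
n\hat\Sigma(t)=S_e+(1-t^2)S_h,
\end{equation}
and $\hat\varphi(t)$ exists exactly when this matrix is positive definite.

Now suppose that $k=1$ or $q=1$. Since $u^0\ne u_\psi$, the matrix $S_h$ has rank one, and $S_e^{-1}S_h$ has the single nonzero eigenvalue $\eta=\mathrm{tr}(S_e^{-1}S_h)>0$. Put $x=t^2\eta/(1+\eta)$. Then \eqref{ray} is positive definite exactly when $x<1$, and its determinant is $|S_e|\{1+(1-t^2)\eta\}\propto1-x$. By \eqref{hloc},
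\[
t^{d-1}h(t;\psi)\,dt\propto x^{d/2-1}(1-x)^{\nu/2-1}\,dx,\qquad 0<x<1,
\]
where $\nu=n-p-q+1\ge1$. This is a beta law, and $x/(1-x)=\eta$ at $t=1$. Hence \eqref{betaF} gives
\begin{equation}\label{loc}
p(\psi)=1-G_{d,\nu}(\nu\eta/d).
\end{equation}

\subsection{Linear regression}

Take $q=1$ and $k=d$. Then $\nu=n-p$ and $\eta=S_h/S_e$, so $\nu\eta/d$ is the usual $F$ statistic and \eqref{loc} is (c).

\subsection{Hotelling's $T^2$}

Take $X$ to be a column of ones, with $p=k=1$, $A=1$, $q=d$ and $B=\mu^\T$. Then $S_e=(n-1)S$ and $S_h=n(\bar y-\psi)(\bar y-\psi)^\T$. Thus $\nu=n-d$ and $\eta=T^2/(n-1)$, and \eqref{loc} is (d). This completes the proof of the theorem.

\section{Discussion}

\citet{MRST} observed that each of their densities is a power of an estimate of variability. The lemma accounts for this pattern, since both Jacobians are powers of the fitted scale. In the normal linear model, the exponent of $|\hat\Sigma(t)|^{1/2}$ is $n$ from the data, less $p$ from the linear statistics and $q+1$ from the quadratic ones. The special cases of \eqref{ray} and the substitution $x\propto t^2$ already occur in their paper.

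In all four problems, $p(\psi)$ is exactly uniform under $H_\psi$, because the classical statistics have the stated $F$ distributions. For \eqref{two}, uniformity holds conditionally on each side of $w_0$. When $n_1=n_2$ we have $w_0=1$ and $G(1)=1/2$, so \eqref{two} is the equal-tailed two-sided $F$-test.

Formula \eqref{loc} also covers one constraint on the rows of $B$ in any multivariate regression with $n\ge p+q$. With two groups it gives the two-sample Hotelling test, whose directional form was obtained by \citet{HDS24}. When $k$ and $q$ both exceed one, \eqref{hloc} and \eqref{ray} still determine the integrand, but $S_h$ generally has several nonzero eigenvalues and the reduction to a beta law does not apply. Discrete models and general nonlinear regressions lie outside the assumptions of the lemma.

\end{document}
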